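# A short proof of the convergence bound for distributed dual averaging with repeated communications over unreliable links

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence bound of Gautam et al. for distributed dual averaging with several communication rounds per iteration. The costs are convex and Lipschitz in an arbitrary norm, the proximal function is non-negative and strongly convex, and the weight matrices are i.i.d. and doubly stochastic. The usual proof compares each node with an auxiliary centralized sequence. We remove that sequence by observing that communication can only increase a sum of concave local potentials. For running averages that begin at the zero dual state, we recover the bound with its original step sizes, and a larger step size reduces its network constant from $6$ to $2\sqrt2$. If the first iterate is discarded, as a literal reading of the original indexing suggests, we prove the bound with an explicit lower-order correction and show by an example that it can fail without one.

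## 1. Introduction

In coordinated control, a group of subsystems often has to agree on a common decision variable within a limited time and over unreliable wireless links. Gautam et al. [1] address this problem with a variant of distributed dual averaging [2,3] that performs $\eta$ communication rounds per subgradient evaluation. Their main result [1, Proposition 3] bounds the error of the running average at any of the $N$ nodes after $\kappa$ iterations:

$$
\mathbb E\big[h(\hat v_r^{(\kappa)})-h(v^*)\big]\le \frac{2RL}{\sqrt\kappa}\sqrt{1+\frac{6\sqrt N\,\mu^{\eta/2}}{1-\mu^{\eta/2}}}. \tag{1}
$$

Here $L$ is a Lipschitz constant, $R^2$ bounds the proximal function at $v^*$, and $\mu<1$ is the mean-square contraction factor of one round. This result contains the bound for ideal communications [1, Proposition 2] and is the basis for choosing $\eta$.

The proofs of such dual-averaging bounds that we know follow Duchi, Agarwal and Wainwright [2]. They project the network average of the dual variables, analyze the resulting auxiliary sequence as a centralized method, and transfer the conclusion to the actual iterates. Papers [1,4] rely on [2, Theorem 1] for this step, and auxiliary sequences remain the basis of recent treatments such as [5, Section 3.3] and [6].

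Other algorithms have been analyzed by summing a potential over the nodes. For projected subgradient methods, averaging cannot increase the sum of squared distances to an optimum [7,8]. For mirror descent with primal averaging, the corresponding argument assumes that the Bregman divergence is convex in its second argument (see the discussion in [9]). The closest precedent for our approach is [10, Lemma 2], where averaging in the dual space is shown not to increase a sum of Bregman divergences in a method of multipliers.

In this paper, we apply that principle to Nesterov's potential for dual averaging [3]. The potential is always concave in the dual variable, so Jensen's inequality handles the communication step and no auxiliary sequence is needed. The ingredients are classical, and the contribution is the shorter proof obtained by combining them in this way. It establishes (1) under assumptions A1–A3 below when the running average begins at the zero dual state. Some such convention is necessary, because (1) can fail if that first iterate is discarded.

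Section 2 states the problem and the algorithm. Sections 3.1 and 3.2 contain the complete proof. Section 3.3 treats the discarded first iterate, Section 4 gives the counterexample for that case, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is a norm on $\mathbb R^n$ and $\|\cdot\|_*$ is its dual. In $\mathbb R^N$, $\mathbf 1$ is the all-ones vector and $e_r$ is the $r$th basis vector. Entries are written $x_{[l]}$ and $X_{[r,j]}$. The second largest eigenvalue and singular value are $\lambda_2$ and $\sigma_2$. Sums over nodes run from $1$ to $N$.

## 2. Distributed optimization problem setup

### 2.1. Costs and communication model

A network of $N\ge2$ nodes seeks to minimize $h=\frac1N\sum_j h_j$ over a non-empty closed convex set $V\subseteq\mathbb R^n$. We make the following assumptions.

**A1** Each $h_j$ is convex and $L$-Lipschitz on $V$, with $L>0$, and the subgradients used satisfy $\|g\|_*\le L$.

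**A2** The proximal function $\psi$ is differentiable and non-negative on $V$, and

$$\psi(u)\ge\psi(v)+\nabla\psi(v)^T(u-v)+\tfrac12\|u-v\|^2,\qquad u,v\in V.$$

**A3** The weight matrices of the communication rounds are independent copies of a random doubly stochastic matrix $W$, and $\mu=\lambda_2(\mathbb E[WW^T])<1$.

**Remark 1.** These assumptions cover the setting of [1]. The normalization $\psi\ge0$ is explicit in [2] and implicit in [1]. Without it, subtracting a constant from $\psi$ would make $R$ arbitrarily small. Under ideal communications, $W$ is a fixed matrix $\bar W$ and $\mu=\sigma_2^2(\bar W)$. Under the link-failure model of [1], $W$ is symmetric and $\mu=\lambda_2(\mathbb E[W^2])$. □

### 2.2. Dual averaging with repeated communications

Fix step sizes $\alpha^{(0)}\ge\alpha^{(1)}\ge\dots>0$ and define

$$\Pi(z,\alpha)=\arg\min_{u\in V}\{z^Tu+\psi(u)/\alpha\}.$$

By A2, the minimizer exists and is unique. Let $\Phi^{(k)}$ be the product of the $\eta\ge1$ weight matrices used in iteration $k$, so that $\Phi^{(k)}$ is doubly stochastic. Starting from $z_r^{(1)}=0$, node $r$ computes, for $k=1,2,\dots$,

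$$v_r^{(k)}=\Pi\big(z_r^{(k)},\alpha^{(k-1)}\big),\qquad g_r^{(k)}\in\partial h_r\big(v_r^{(k)}\big), \tag{2a}$$

$$z_r^{(k+1)}=\sum_j\Phi^{(k)}_{[r,j]}\big(z_j^{(k)}+g_j^{(k)}\big). \tag{2b}$$

Its running average is $\hat v_r^{(\kappa)}=\frac1\kappa\sum_{k=1}^\kappa v_r^{(k)}$.

## 3. Convergence results

### 3.1. A basic bound with no network term

Fix any $v^*\in V$ and define

$$F_\alpha(z)=\min_{u\in V}\{z^T(u-v^*)+\psi(u)/\alpha\}.$$

As a minimum of affine functions, $F_\alpha$ is concave in $z$. Since $\psi\ge0$, it is non-increasing in $\alpha$ and $F_\alpha(0)\ge0$. Taking $u=v^*$ gives $F_\alpha(z)\le\psi(v^*)/\alpha$. We also need two standard estimates [3], which we prove for completeness.

**Lemma 1.** *Under A2, let $v=\Pi(z,\alpha)$ and $v'=\Pi(z+g,\alpha)$. Then*

$$F_\alpha(z+g)\ge F_\alpha(z)+g^T(v-v^*)-\tfrac\alpha2\|g\|_*^2, \tag{3a}$$

$$\|v'-v\|\le\alpha\|g\|_*. \tag{3b}$$

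**Proof.** Optimality of $v$ gives $(z+\nabla\psi(v)/\alpha)^T(v'-v)\ge0$. Hence, by A2,

$$z^T(v'-v)+\frac{\psi(v')-\psi(v)}\alpha\ge\frac{\|v'-v\|^2}{2\alpha}. \tag{4}$$

The left side equals $F_\alpha(z+g)-F_\alpha(z)-g^T(v'-v^*)$. Since $g^T(v'-v)+\|v'-v\|^2/(2\alpha)\ge-\alpha\|g\|_*^2/2$, we get (3a). Adding (4) to the same inequality with $(z,v)$ and $(z+g,v')$ interchanged gives $g^T(v-v')\ge\|v'-v\|^2/\alpha$, which implies (3b). □

The next result shows that the local costs, evaluated at the local iterates, obey the centralized bound however poor the communication is.

**Proposition 2.** *Under A1 and A2, for any doubly stochastic matrices $\Phi^{(k)}$, the iterates (2) with $z_r^{(1)}=0$ satisfy*

$$\sum_{k=1}^\kappa\Big[\frac1N\sum_jh_j\big(v_j^{(k)}\big)-h(v^*)\Big]\le\frac{\psi(v^*)}{\alpha^{(\kappa)}}+\frac{L^2}2\sum_{k=1}^\kappa\alpha^{(k-1)}. \tag{5}$$

**Proof.** Let $P_k=\frac1N\sum_jF_{\alpha^{(k-1)}}(z_j^{(k)})$. Writing $\alpha=\alpha^{(k-1)}$, we have

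$$
\begin{aligned}
P_{k+1}&\ge\frac1N\sum_rF_\alpha\big(z_r^{(k+1)}\big)\\
&\ge\frac1N\sum_{r,j}\Phi^{(k)}_{[r,j]}F_\alpha\big(z_j^{(k)}+g_j^{(k)}\big)=\frac1N\sum_jF_\alpha\big(z_j^{(k)}+g_j^{(k)}\big)\\
&\ge P_k+\frac1N\sum_j\big[h_j\big(v_j^{(k)}\big)-h_j(v^*)\big]-\frac{\alpha L^2}2 .
\end{aligned}
$$

The first line uses $\alpha^{(k)}\le\alpha$. The second uses Jensen's inequality and double stochasticity. The third uses (3a) and the subgradient inequality. Summing over $k$ proves (5), since $P_1\ge0$ and $P_{\kappa+1}\le\psi(v^*)/\alpha^{(\kappa)}$. □

### 3.2. Convergence under ideal and non-ideal communications

It remains to replace each $v_j^{(k)}$ in (5) by the iterate of a single node. Put

$$c=\frac{\sqrt N\,\mu^{\eta/2}}{1-\mu^{\eta/2}}.$$

**Proposition 3.** *Under A1–A3, the iterates (2) with $z_r^{(1)}=0$ satisfy, for every node $r$, every $\kappa\ge1$ and every $v^*\in V$,*

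$$\sum_{k=1}^\kappa\mathbb E\big[h(v_r^{(k)})-h(v^*)\big]\le\frac{\psi(v^*)}{\alpha^{(\kappa)}}+\frac{L^2}2\big(1+2\sqrt2\,c\big)\sum_{k=1}^\kappa\alpha^{(k-1)}. \tag{6}$$

*Suppose further that $\psi(v^*)\le R^2$ with $R>0$, and let $A\ge1+2\sqrt2\,c$. If $\alpha^{(0)}=\beta=R/(L\sqrt A)$ and $\alpha^{(k)}=\beta/\sqrt k$ for $k\ge1$, then*

$$\mathbb E\big[h(\hat v_r^{(\kappa)})-h(v^*)\big]\le2RL\sqrt{A/\kappa}. \tag{7}$$

*In particular, $A=1+6c$ gives the step sizes of [1] and the bound (1).*

**Proof.** Unrolling (2b) gives

$$z_r^{(k)}-z_j^{(k)}=\sum_{t=1}^{k-1}\sum_l a^{(t)}_{[l]}\,g_l^{(t)},\qquad a^{(t)}=\big(\Phi^{(k-1)}\cdots\Phi^{(t)}\big)^T(e_r-e_j).$$

Thus $\|z_r^{(k)}-z_j^{(k)}\|_*\le L\sum_t\|a^{(t)}\|_1\le L\sqrt N\sum_t\|a^{(t)}\|_2$ for every realization.

The symmetric stochastic matrix $\mathbb E[WW^T]$ has largest eigenvalue $1$, with eigenvector $\mathbf 1$. For any fixed $x\perp\mathbf 1$, we therefore have $\mathbb E\|W^Tx\|_2^2\le\mu\|x\|_2^2$, and also $W^Tx\perp\mathbf 1$. Conditioning successively on the $\eta(k-t)$ independent rounds gives $\mathbb E\|a^{(t)}\|_2^2\le2\mu^{\eta(k-t)}$. By the Cauchy–Schwarz inequality,

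$$\mathbb E\big\|z_r^{(k)}-z_j^{(k)}\big\|_*\le L\sqrt{2N}\sum_{s\ge1}\mu^{\eta s/2}=\sqrt2\,cL. \tag{8}$$

Next, A1 and (3b) give

$$h_j\big(v_r^{(k)}\big)\le h_j\big(v_j^{(k)}\big)+L\alpha^{(k-1)}\big\|z_r^{(k)}-z_j^{(k)}\big\|_*. \tag{9}$$

Averaging (9) over $j$, summing over $k$, and using (5) and (8) proves (6).

For the stated step sizes, $\sum_{k=1}^\kappa\alpha^{(k-1)}\le\beta\big(1+\sum_{k=1}^{\kappa}k^{-1/2}\big)\le2\beta\sqrt\kappa$. The right side of (6) is then at most $(R^2/\beta+AL^2\beta)\sqrt\kappa=2RL\sqrt{A\kappa}$, and convexity of $h$ gives (7). □

**Remark 2.** The proof in [1,2] also needs Lemma 1, a telescoping sum and a mixing estimate such as (8). Our derivation of (8) is the usual one [1,2,11], applied to a pair of nodes. The saving lies in the rest of that proof, which derives a recursion for the averaged dual variable $\bar z^{(k)}$, introduces $s^{(k)}=\Pi(\bar z^{(k)},\alpha^{(k-1)})$, and makes three comparisons:

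- $h(v_r^{(k)})$ with $h(s^{(k)})$;
- $h_j(s^{(k)})$ with $h_j(v_j^{(k)})$;
- $(g_j^{(k)})^Tv_j^{(k)}$ with $(g_j^{(k)})^Ts^{(k)}$.

Here these steps are replaced by the Jensen step in Proposition 2 and the single comparison (9). This also explains the smaller constant. □

**Remark 3.** The expression for $\mu$ in [1, Proposition 4] is a variance identity. Let $\bar W$ be symmetric. For each link $\ell=\{r,j\}$, put $b_\ell=e_r-e_j$ and $w_\ell=\bar W_{[r,j]}$, and let $\phi_\ell$ be the indicator that the link works. The failure model of [1] is $W=I-\sum_\ell\phi_\ell w_\ell b_\ell b_\ell^T$. If links fail independently with probability $\rho$, the cross terms in $\mathbb E[(W-\mathbb EW)^2]$ vanish. Since $b_\ell^Tb_\ell=2$,

$$\mathbb E[W^2]=\big(\rho I+(1-\rho)\bar W\big)^2+2\rho(1-\rho)\sum_\ell w_\ell^2\,b_\ell b_\ell^T.\qquad\square$$

### 3.3. Effect of the starting index

The proofs in [1] set $z_r^{(0)}=0$ but average from $k=1$. Read literally, this runs one extra iteration and discards its iterate. The point $v_r^{(0)}$ is not specified there, and we take the natural choice $v^{(0)}=\Pi(0,\beta)=\arg\min_V\psi$. We call this the *early start*.

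**Proposition 4.** *Under A1–A3, let $\psi(v^*)\le R^2$ and use the step sizes of Proposition 3 with $A=1+6c$. With the early start,*

$$\mathbb E\big[h(\hat v_r^{(\kappa)})-h(v^*)\big]\le2RL\sqrt{\frac{1+6c}\kappa}+\frac{RL}{2\kappa}\max\{0,\,1-3c\sqrt\kappa\}. \tag{10}$$

*In particular, (1) holds unchanged whenever $c\sqrt\kappa\ge1/3$.*

**Proof.** After an index shift, this is algorithm (2) with step sizes $\beta,\alpha^{(0)},\alpha^{(1)},\dots$. Let $u=(\kappa v^*+v^{(0)})/(\kappa+1)$. By convexity, $\psi(u)\le R^2$ and $(\kappa+1)h(u)\le\kappa h(v^*)+h(v^{(0)})$. Applying (6) to $\kappa+1$ iterates, with $u$ in place of $v^*$, and using $2\sqrt2\le3$, we get

$$
\begin{aligned}
\kappa\,\mathbb E\big[h(\hat v_r^{(\kappa)})-h(v^*)\big]&\le\sum_{k=0}^\kappa\mathbb E\big[h(v_r^{(k)})-h(u)\big]\\
&\le\frac{RL}{\sqrt A}\Big[A\sqrt\kappa+(1+3c)\big(\sqrt\kappa+\tfrac12\big)\Big]\\
&\le2RL\sqrt{A\kappa}+\frac{RL}{2\sqrt A}\big(1-3c\sqrt\kappa\big).
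\end{aligned}
$$

Since $A\ge1$, (10) follows. □

## 4. Illustrative example

We show that the correction in (10) cannot be omitted. This example is not used in the proofs above.

Take two nodes with $h_1=h_2=h$ and $W=\mathbf 1\mathbf 1^T/2$, so that $c=0$. Let $R=L=\beta=1$ and let $\kappa$ be large and even. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, with norm $\|(t,y)\|=|t|+|y|$. Put $\omega=e^{i\pi/3}$ and $\epsilon=\kappa^{-1/4}$, and define

$$h(t,y)=-t+\max_{a\in\{1,-1,\omega,\bar\omega\}}\operatorname{Re}(\bar ay),$$

$$\psi(t,y)=\sqrt{\kappa+2}\;t+\tfrac12\big(t^2+|y|^2\big)+2\epsilon^{-1/2}\big(t+\epsilon|y|^2\big)^{3/2}.$$

Let $V=[0,\tau]\times[-1,1]^2$, where $\tau>0$ solves $\psi(\tau,0)=1$. Then A1 holds, $v^*=(\tau,0)$ minimizes $h$, and $\psi(v^*)=R^2$. Since $\tau\le\kappa^{-1/2}$, the equation for $\tau$ gives $\sqrt{\kappa+2}\,\tau=1-O(\kappa^{-5/8})$. Hence

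$$-\kappa h(v^*)=\kappa\tau=\sqrt\kappa-o(1). \tag{11}$$

To check A2, let $t>0$, $s=t+\epsilon|y|^2$ and $\sigma=\sqrt{\epsilon s}\ge\epsilon|y|$. Along a line with direction $(\dot t,\dot y)$, we have $|\dot t|\le|\dot s|+2\sigma|\dot y|$. The last term of $\psi$ has second derivative

$$\frac{3\dot s^2}{2\sigma}+6\sigma|\dot y|^2\ \ge\ 2|\dot s||\dot y|+4\sigma|\dot y|^2\ \ge\ 2|\dot t||\dot y|.$$

The second derivative of $\psi$ is therefore at least $(|\dot t|+|\dot y|)^2$. This gives A2 for $t>0$, and on all of $V$ by continuity of $\psi$ and $\nabla\psi$.

Now use the early start, with $v^{(0)}=0$. At both nodes choose $g^{(k)}=(-1,a_k)$, where

$$(a_0,a_1,a_2,\dots)=(\omega,\bar\omega,-1,1,-1,1,\dots).$$

Then $z^{(k)}=(-k,d_k)$ with $(d_1,d_2,\dots)=(\omega,1,0,1,0,\dots)$. For $1\le k\le\kappa$, we have $\partial_t\psi\ge\sqrt{\kappa+2}\ge k\alpha^{(k-1)}$, so the minimizer in (2a) has $t=0$. Since $\psi(0,y)=\frac12|y|^2+2\epsilon|y|^3$,

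$$v^{(k)}=(0,-p_kd_k),\qquad\text{where } p_k\in(0,1)\text{ solves } p_k+6\epsilon p_k^2=\alpha^{(k-1)}.$$

These are valid subgradient choices. Indeed, $\bar\omega$ attains the maximum in $h$ at $y=-p_1\omega$, the value $-1$ attains it at negative real $y$, and all four values attain it at $y=0$.

We have $\sum_{k\le\kappa}|p_k-\alpha^{(k-1)}|=O(\epsilon\log\kappa)=o(1)$. We also use the classical expansion $\sum_{j\le m}j^{-1/2}=2\sqrt m+\zeta(\frac12)+o(1)$, where $\zeta(\frac12)=-1.4603\ldots$. Taking $a=-1$ in the definition of $h$ gives

$$
\begin{aligned}
\kappa h(\hat v^{(\kappa)})&\ge\frac{p_1}2+\sum_{m=1}^{\kappa/2}p_{2m}=\frac12+\sum_{m=1}^{\kappa/2}\frac1{\sqrt{2m-1}}+o(1)\\
&=\sqrt\kappa+\frac12+\Big(1-\frac1{\sqrt2}\Big)\zeta\big(\tfrac12\big)+o(1).
\end{aligned}
$$

The constant term is $0.072\ldots$. Together with (11), this shows that for all sufficiently large even $\kappa$,

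$$h(\hat v^{(\kappa)})-h(v^*)\ge\frac2{\sqrt\kappa}+\frac{0.07}\kappa .$$

Thus (1) can fail under the early start, and for $c=0$ the order $1/\kappa$ of the correction in (10) is best possible.

## 5. Conclusion

Under A1–A3, the convergence bound for dual averaging with repeated communications follows from one telescoping sum of local potentials and one comparison between nodes. When the running average begins at the zero dual state, this proves the bound of [1] for ideal and non-ideal communications together, and gives a smaller network constant with a larger step size. When the first iterate is discarded, the same argument gives the bound up to an additive term of at most $RL/(2\kappa)$, which cannot be omitted in general.
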